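\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\corr}{\mathrm{corr}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\pf}[1]{\bigskip\noindent{\bf Proof of #1.}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}

\begin{center}
{\bf\LARGE On causal betweenness in infinite sets of events}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.7cm}

\begin{center}
{\bf Abstract}\\
\vspace{0.3cm}
{\small Chv\'atal and Wu characterized the finite ternary relations
that arise as Reichenbach's causal betweenness. We prove that their
characterization holds on all countable sets and on no uncountable
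set, and that a characterization by forbidden restrictions, valid on
all sets, exists if and only if there is an $\omega_1$-strongly
compact cardinal.}
\end{center}

\section{Introduction}

A {\em probability space\/} consists of a sample space, a
$\sigma$-algebra of its subsets, the {\em events\/}, and a countably
additive probability measure $\Prob$ on this $\sigma$-algebra. We
abbreviate $A\cap B$ as $AB$ and $\Prob(AB)/\Prob(B)$ as $\Prob(A|B)$.

Following Reichenbach (1956, p.~190), in the formulation of Chv\'atal
and Wu (2012), we say that $B$ is {\em causally between\/} $A$ and $C$
when the three events have positive probabilities and
\begin{gather}
\Prob(AC)>\Prob(A)\Prob(C),\label{cb1}\\
\Prob(C|B)>\Prob(C|A),\label{cb2}\\
\Prob(A|B)>\Prob(A|C),\label{cb3}\\
\Prob(AC|B)=\Prob(A|B)\Prob(C|B),\label{cb4}\\
\Prob(B-A)>0,\quad \Prob(B-C)>0.\label{cb5}
\end{gather}
Events $E_x$ $(x\in X)$ {\em represent\/} a ternary relation $\cB$ on
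$X$ if
\[
(x,y,z)\in\cB\;\;\Leftrightarrow\;\;
\mbox{$E_y$ is causally between $E_x$ and $E_z$},
\]
and a relation that can be represented is an {\em abstract causal
betweenness}. (The events can always be made distinct by adjoining
sample points of probability zero. When $X$ is finite, the space can
be taken finite, and so the notion is that of Chv\'atal and Wu.)

A ternary relation $\cB$ is a {\em betweenness\/} if, for each
$(x,y,z)$ in $\cB$, the points $x,y,z$ are distinct, $(z,y,x)$ is in
$\cB$, and $(z,x,y)$ is not. The directed graph $G(\cB)$ on the
two-point subsets of $X$ has an edge from $\{x,y\}$ to $\{x,z\}$ for
each $(x,y,z)$ in $\cB$. The main theorem of Chv\'atal and Wu (2012)
states that the abstract causal betweennesses on a {\em finite\/} set
are the betweennesses $\cB$ with $G(\cB)$ acyclic.

\medskip

We determine how far the hypothesis of finiteness can be relaxed.
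Theorem~\ref{thm1} replaces ``finite'' by ``countable'', and so it
covers, for instance, unending sequences of events. It is derived from
Theorem~\ref{thm2}, which characterizes causal betweenness jointly
with the exact values of all the ratios
$\Prob(AB)/(\Prob(A)\Prob(B))$. This says more than the earlier
theorem even for finite sets.

The step from finite to countable is not a passage to the limit.
Chv\'atal and Wu represent a relation on $m$ points by events of
probability $1/2$ whose covariances are smaller than $4^{-m}$; in the
limit, these events become independent. Theorem~\ref{thm3} exhibits a
countable relation that can be represented only by events with
summable probabilities. The closest later result known to us, the
characterization of finite patterns of conjunctive forks by Chv\'atal,
Mat\'u\v{s}, and Zw\'ol\v{s} (2016), does not extend to countable sets
at all (see the remark after the proof of Theorem~\ref{thm3}).

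\medskip

Theorem~\ref{thm3} also shows that acyclicity is insufficient on every
uncountable set. One might hope to repair this by forbidding further
configurations, infinite ones if need be. Theorem~\ref{thm4} and
Corollary~\ref{cor2} show that such a repair is possible exactly when
a certain large cardinal exists.

An uncountable cardinal $\kappa$ is {\em $\omega_1$-strongly
compact\/} if, for every set $\Lambda$, there is a countably complete
ultrafilter on $\{s\subseteq\Lambda:|s|<\kappa\}$ that contains all
the sets $\{s:\lambda\in s\}$ with $\lambda\in\Lambda$. This is one of
the equivalent forms of a notion due to Bagaria and Magidor (2014a,
2014b). Every strongly compact cardinal is $\omega_1$-strongly
compact, and if $\kappa$ is $\omega_1$-strongly compact, then there is
a measurable cardinal not exceeding $\kappa$ (see Usuba 2020,
Theorems~1.7 and~1.8). Bagaria and Magidor characterized these
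cardinals by reflection properties and by products of Lindel\"of
spaces. The easy half of Theorem~\ref{thm4} is a standard reflection
argument of that kind; the work lies in the converse.

\section{Results}

Countable sets include the finite ones.

\begin{thm}\label{thm1}
The abstract causal betweennesses on a countable set are precisely the
betweennesses $\cB$ for which $G(\cB)$ has no directed cycle.
\end{thm}

Both corollaries of Chv\'atal and Wu extend along with their theorem.
They call $\cB$ {\em totally orderable\/} if some mapping $t$ into a
totally ordered set puts $t(y)$ strictly between $t(x)$ and $t(z)$
whenever $(x,y,z)\in\cB$.

\begin{cor}\label{cor1}
A betweenness $\cB$ on a countable set is an abstract causal
betweenness if it is totally orderable or if
\begin{equation}\label{trans}
(x,y,z),(x,u,y)\in\cB\;\;\Rightarrow\;\;(x,u,z)\in\cB.
\end{equation}
\end{cor}

In particular, this applies to the betweenness of every countable
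metric space. From now on, we write $xy$ and $xyz$ for $\{x,y\}$ and
$\{x,y,z\}$ in arguments of functions.

\begin{thm}\label{thm2}
Let $\cB$ be a betweenness on a countable set $X$ and let $\rho$ be a
nonnegative real function on the two-point subsets of $X$. Then $\cB$
is represented by events $E_x$ of positive probabilities with
\[
\Prob(E_xE_y)=\rho(xy)\Prob(E_x)\Prob(E_y)\quad\mbox{whenever $x\ne y$}
\]
if and only if
\begin{itemize}
\item[\rm (i)] $\rho(xy)>\rho(xz)>1$ for all $(x,y,z)$ in $\cB$, and
\item[\rm (ii)] for each $x$, the numbers $\rho(xy)$ with $y\ne x$ are
bounded.
\end{itemize}
In that case, we can also make the sample space countable and
$\Prob(E_x|E_y)\le 1/2$ whenever $x\ne y$.
\end{thm}

Given a set $\Lambda$, let $\cK(\Lambda)$ be the betweenness on points
$b$, $c$, and $a_\alpha$ $(\alpha\in\Lambda)$ that consists of the
triples
\[
(a_\alpha,b,a_\beta),\quad (a_\alpha,c,a_\beta),\quad
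(b,a_\alpha,c),\quad (c,a_\alpha,b)\qquad(\alpha\ne\beta).
\]
It is the metric betweenness of a complete bipartite graph, and
$G(\cK(\Lambda))$ does not even have two consecutive edges.

\begin{thm}\label{thm3}
{\rm (i)} If $\Lambda$ is uncountable, then $\cK(\Lambda)$ is not an
abstract causal betweenness.

{\rm (ii)} There is an abstract causal betweenness on a countably
infinite set all of whose representations have
$\sum_x\Prob(E_x)<\infty$.
\end{thm}

The {\em restriction\/} of $\cB$ to a subset $X'$ of its ground set is
the relation $\cB\cap(X')^3$ on $X'$. Clearly, restrictions of abstract
causal betweennesses are abstract causal betweennesses.

\begin{thm}\label{thm4}
For every uncountable cardinal $\kappa$, the following are equivalent.
\begin{itemize}
\item[\rm (a)] A ternary relation is an abstract causal betweenness
whenever all its restrictions to fewer than $\kappa$ points are.
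\item[\rm (b)] $\kappa$ is $\omega_1$-strongly compact.
\end{itemize}
\end{thm}

Thus (a) is false for $\aleph_2$, for $(2^{\aleph_0})^+$, and for every
uncountable $\kappa$ that is smaller than all measurable cardinals.

Call a set $\cN$ of ternary relations a {\em set of forbidden
restrictions\/} if the abstract causal betweennesses, on ground sets
of all sizes, are exactly the relations with no restriction isomorphic
to a member of $\cN$.

\begin{cor}\label{cor2}
A set of forbidden restrictions exists if and only if an
$\omega_1$-strongly compact cardinal exists.
\end{cor}

The constructible universe has no measurable cardinals (Scott 1961).
Hence ZFC, if consistent, does not prove that a set of forbidden
restrictions exists.

\section{Proofs}

Given events $E_x$ of positive probabilities and a finite set $W$ of
subscripts, write
\[
E_W=\bigcap_{x\in W}E_x,\qquad
r_E(W)=\frac{\Prob(E_W)}{\prod_{x\in W}\Prob(E_x)}.
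\]
For distinct $x,y,z$, conditions (\ref{cb1}) -- (\ref{cb4}) on
$(E_x,E_y,E_z)$ say that $r=r_E$ satisfies
\begin{equation}\label{R}
\min\{r(xy),r(yz)\}>r(xz)>1,\qquad r(xyz)=r(xy)\,r(yz).
\end{equation}
By these inequalities, at most one point of a three-point set can be
the middle point of a triple satisfying (\ref{R}).

If $B$ is causally between $A$ and $C$, then $B\ne A,C$ by (\ref{cb5})
and $A\ne C$ by (\ref{cb2}). Therefore only triples of distinct points
ever need checking. Furthermore, (\ref{cb2}) -- (\ref{cb4}) give
\begin{equation}\label{S}
\Prob(C|AB)=\Prob(C|B)>\Prob(C|A),\quad\mbox{and hence}\quad
\Prob(A-B)>0.
\end{equation}

\pf{Theorem~\ref{thm1}}
The ``if'' part: List the two-point subsets of the ground set as
$e_1,e_2,\ldots$ and put
\[
\rho(e)=1+\sum\left(2^{-n}:\mbox{$e_n=e$ or $G(\cB)$ has a directed
path from $e$ to $e_n$}\right).
\]
Then $1<\rho\le2$ and, as there are no directed cycles, $\rho$
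strictly decreases along each edge. Theorem~\ref{thm2}, proved below,
supplies a representation.

The ``only if'' part: The argument of Reichenbach and of Chv\'atal and
Wu does not use finiteness. Conditions (\ref{cb1}) -- (\ref{cb5}) are
symmetric in $A$ and $C$; together with the observations above, this
shows that a represented relation is a betweenness. By (\ref{R}),
$r_E$ strictly decreases along each edge of its graph.

\pf{Corollary~\ref{cor1}}
If $\cB$ is totally orderable, let $J(xz)$ be the closed interval with
ends $t(x)$ and $t(z)$. If $\cB$ satisfies (\ref{trans}), let
$J(xz)=\{y:(x,y,z)\in\cB\}$. In either case, $J(xy)$ is a proper
subset of $J(xz)$ for every $(x,y,z)$ in $\cB$, which rules out
directed cycles.

\bigskip

The next lemma assigns weights to sets from the largest down, as
Chv\'atal and Wu do. They keep the weights positive by staying close
to the uniform distribution; we do it by making the events rare.

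\begin{lem}\label{weights}
Let $X$ be countable, let $d$ be a positive integer, and let $S$ be
the family of subsets of $X$ with at most $d$ points. Let $q$ be a
nonnegative real function on the finite subsets of $X$ that vanishes
outside $S$ and satisfies $q(\emptyset)=1$ and
\[
\sum_{x\notin W}q(W\cup\{x\})\le q(W)/2\quad\mbox{for all $W$ in $S$}.
\]
Then there is a probability distribution $w$ on $S$ with
$q/2\le w\le q$ under which the events $E_x=\{U\in S:x\in U\}$ have
$\Prob(E_W)=q(W)$ for all finite $W$.
\end{lem}

\noindent{\bf Proof.}
For $|W|=d,d-1,\ldots,0$ in turn, define
$w(W)=q(W)-\sum_{U\supsetneq W}w(U)$, where $U$ ranges over $S$. If $w$
is nonnegative on all sets larger than $W$, then
\[
0\le\sum_{U\supsetneq W}w(U)
\le\sum_{x\notin W}\;\sum_{U\supseteq W\cup\{x\}}w(U)
=\sum_{x\notin W}q(W\cup\{x\})\le q(W)/2.
\]
By induction, $w$ is well defined and $q/2\le w\le q$. By construction,
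$\sum_{U\supseteq W}w(U)=q(W)$; the case $W=\emptyset$ shows that the
weights add up to $1$.

\pf{Theorem~\ref{thm2}}
The ``if'' part: Put $\rho=1$ on sets of at most one point, put
$\rho(xyz)=\rho(xy)\rho(yz)$ whenever $(x,y,z)\in\cB$, and put
$\rho=0$ on all remaining finite sets of three or more points. This is
unambiguous since $\cB$ is a betweenness. Choose numbers $M_x\ge1$
with $\rho(xy)\le M_x$ for all $y\ne x$. We claim that
\[
\rho(W\cup\{x\})\le M_x^2\,\rho(W)\quad\mbox{whenever $x\notin W$}.
\]
This is clear unless $W=\{y,z\}$ and $\rho(xyz)>0$. In that case,
$\rho(xyz)$ is the product of two of $\rho(xy),\rho(xz),\rho(yz)$. All
three exceed $1$ by (i), and so
$\rho(xyz)\le\rho(xy)\rho(xz)\rho(yz)\le M_x^2\rho(yz)$.

Since $X$ is countable, there are positive $p_x$ with
$\sum_xp_xM_x^2\le1/2$. Lemma~\ref{weights} applies with $d=3$ and
$q(W)=\rho(W)\prod_{x\in W}p_x$. It yields events with
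$\Prob(E_x)=p_x$ and $r_E=\rho$. For distinct $x,y$, we have
$\Prob(E_x|E_y)=p_x\rho(xy)\le1/2$, which takes care of (\ref{cb5}).

Every triple in $\cB$ satisfies (\ref{R}), by (i) applied to the
triple and to its reversal. If distinct $x,y,z$ have
$(x,y,z)\notin\cB$, then either $\rho(xyz)=0$ or these points satisfy
(\ref{R}) with a middle point other than $y$. In both cases, $(x,y,z)$
violates (\ref{R}).

The ``only if'' part: Condition (i) is contained in (\ref{R}), and
(ii) follows from $\rho(xy)=\Prob(E_x|E_y)/\Prob(E_x)\le1/\Prob(E_x)$.

\begin{lem}\label{bessel}
Let $|\Lambda|\ge2$ and let $B$ be causally between $A_\alpha$ and
$A_\beta$ for all distinct $\alpha,\beta$ in $\Lambda$. Then every
event $C$ satisfies
\[
\sum_{\alpha}\Prob(A_\alpha|B)
\left(\Prob(C|A_\alpha B)-\Prob(C|B)\right)^2\le1.
\]
In particular, $\Prob(C|A_\alpha B)=\Prob(C|B)$ for all but countably
many $\alpha$.
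\end{lem}

\noindent{\bf Proof.}
Write $p_\alpha=\Prob(A_\alpha|B)$; by (\ref{cb3}) and (\ref{cb5}),
$0<p_\alpha<1$. By (\ref{cb4}), the functions
$(1_{A_\alpha}-p_\alpha)/\sqrt{p_\alpha(1-p_\alpha)}$ are orthonormal
with respect to $\Prob(\cdot|B)$. Their inner products with $1_C$ are
\[
\sqrt{p_\alpha/(1-p_\alpha)}\,
\left(\Prob(C|A_\alpha B)-\Prob(C|B)\right),
\]
and the lemma follows from Bessel's inequality.

\pf{Theorem~\ref{thm3}}
We denote the event that represents a point by the corresponding
capital letter.

(i) In a representation of $\cK(\Lambda)$, (\ref{S}) applied to
$(B,A_\alpha,C)$ would give $\Prob(C|A_\alpha B)>\Prob(C|B)$ for every
$\alpha$, contrary to Lemma~\ref{bessel}.

(ii) Take points $b,c,a_1,a_2,\ldots$ and the betweenness formed by
\[
(a_m,b,a_n)\;\;(m\ne n),\qquad (b,a_n,c)\;\;(n\ge1),\qquad
(c,a_n,a_1)\;\;(n\ge2)
\]
and their reversals. Give the value $1$ to $\{b,c\}$, the value $2$ to
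$\{c,a_1\}$, the value $4$ to each $\{b,a_n\}$, and the value $3$ to
all other pairs. The values decrease along the edges of the graph, and
so Theorem~\ref{thm1} provides a representation. In every
representation, (\ref{S}) and (\ref{cb3}) give
\[
\Prob(C|A_nB)=\Prob(C|A_n)\ge\Prob(C|A_1)>\Prob(C|B).
\]
Now Lemma~\ref{bessel} shows that $\sum_n\Prob(A_n|B)$ is finite, and
$\Prob(A_n)<\Prob(A_n|B)$ by (\ref{R}).

\bigskip

\noindent{\bf Remark.}
By Theorem~1 of Chv\'atal, Mat\'u\v{s}, and Zw\'ol\v{s} (2016), the
triples of not necessarily distinct points with $d(x,y)+d(y,z)=d(x,z)$
in a finite metric space form the pattern of conjunctive forks of some
family of events. This fails for the bipartite graph behind
$\cK(\Lambda)$ already when $\Lambda$ is countably infinite. They show
that every fork $(A,B,C)$ has positive correlations with
$\corr(A,C)=\corr(A,B)\corr(B,C)$, and that $(B,C,B)$ is a fork if
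$\corr(B,C)=1$. In our graph, these facts force
$\corr(A_\alpha,B)=\corr(A_\alpha,C)=\theta$ and
$\corr(A_\alpha,A_\beta)=\corr(B,C)=\theta^2$ for a single $\theta$ in
$(0,1)$. With hats denoting standardized indicators, the functions
$\hat A_\alpha-\theta\hat B$ are then orthogonal, have norm less than
$1$, and all have inner product $\theta-\theta^3$ with $\hat C$. This
contradicts Bessel's inequality.

\bigskip

Theorem~\ref{thm4} takes three more lemmas. By a {\em system\/} on a
set $V$, we mean a subset $\Sigma$ of $V^3$; a {\em solution\/} is a
function $h:V\to\mathbb{R}$ such that
\[
\min\{h(v_1),h(v_2)\}<h(v_3)\quad\mbox{for all $(v_1,v_2,v_3)$ in $\Sigma$}.
\]
We first extract ultrafilters from solutions, and then encode systems
by betweennesses. Given a proper filter $\cF$ on a set $I$, let
$\Sigma(\cF)$ be the system on $\mathbb{R}^I$ that consists of all
$(f,g,k)$ such that $\min\{f,g\}<k$ pointwise on some member of $\cF$.

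\begin{lem}\label{ultra}
If $\Sigma(\cF)$ has a solution, then $\cF$ extends to a countably
complete ultrafilter.
\end{lem}

\noindent{\bf Proof.}
Let $h$ be a solution. We claim that
\begin{equation}\label{many}
\min_{j\le m}f_j<k\mbox{ on a member of $\cF$}\;\;\Rightarrow\;\;
\min_{j\le m}h(f_j)<h(k).
\end{equation}
For $m=1$, use the triple $(f_1,f_1,k)$. For $m>1$, put
$g=\min_{j<m}f_j+\frac12(k-\min_{j\le m}f_j)$. On the same member of
$\cF$, we have $\min_{j<m}f_j<g$ and $\min\{g,f_m\}<k$, and so
(\ref{many}) follows by induction.

Identify real numbers with constant functions. By (\ref{many}), $h$ is
increasing on them, and so it is continuous at some real $t$. Put
$t_n=t+1/n$. Again by (\ref{many}), for each $n$, the members of $\cF$
and the sets $\{i:f(i)\ge t_n\}$ with $h(f)\ge h(t_n)$ together have
the finite intersection property. Let $\cU_n$ be an ultrafilter that
contains them all. Then $\{i:f(i)<t_n\}\in\cU_n$ implies
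$h(f)<h(t_n)$. Since $h(t_n)\to h(t)$, and since $h(f)>h(t)$ when
$f>t$ everywhere, we conclude that
\begin{equation}\label{star}
\mbox{if $f>t$ everywhere, then $\{i:f(i)<t_n\}\in\cU_n$ for only
finitely many $n$.}
\end{equation}

Suppose that infinitely many of the $\cU_n$ are distinct. A set that
belongs to infinitely many distinct $\cU_n$ can be split into two
parts, each belonging to at least one $\cU_n$, and one of these parts
again belongs to infinitely many distinct $\cU_n$. Starting from $I$
and repeatedly setting the other part aside, we obtain disjoint sets
$S_1,S_2,\ldots$ with $S_j\in\cU_{n_j}$; the $n_j$ are necessarily
distinct. The function equal to $t_{n_j+1}$ on each $S_j$ and to $t_1$
elsewhere violates (\ref{star}).

Hence a single ultrafilter $\cU$ equals $\cU_n$ for infinitely many
$n$. If $\cU$ were not countably complete, then $I$ could be
partitioned into sets $S_1,S_2,\ldots$ outside $\cU$, and the function
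equal to $t_j$ on each $S_j$ would violate (\ref{star}).

\bigskip

Let $Z=\{x_1,y_1,x_2,y_2,x_3,y_3\}$ and
$Y=Z\cup\{a_\alpha:\alpha<\omega_1\}$. Let $\cC$ be the betweenness on
$Y$ formed by the triples
\[
(x_1,a_\alpha,y_1),\;\;(a_\alpha,x_2,x_1),\;\;(x_2,x_3,y_2),\;\;
(a_\alpha,y_3,x_3),\;\;(a_\alpha,x_2,a_\beta)\quad(\alpha\ne\beta)
\]
and their reversals. It will encode one inequality of a system. What
matters is that the triples $(a_\alpha,x_2,x_3)$ are missing:
Lemma~\ref{bessel} forces most of them to satisfy the equation in
(\ref{R}), and so they have to violate an inequality.

\begin{lem}\label{column}
{\rm (i)} Every representation $E$ of $\cC$ satisfies
\[
\min\{r_E(x_1y_1),r_E(x_2y_2)\}<r_E(x_3y_3).
\]

{\rm (ii)} Let $s_1,s_2,s_3>1$ with $\min\{s_1,s_2\}<s_3$, and write
$\sigma(W)$ for the product of those $s_i$ for which
$\{x_i,y_i\}\subseteq W$. Then there are events $F_y$ $(y\in Y)$ of
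positive probabilities such that $\Prob(F_y|F_z)<1$ whenever $y\ne z$,
such that $r_F(x_iy_i)=1$ for $i=1,2,3$, and such that
$r=\sigma\cdot r_F$ satisfies {\rm (\ref{R})} precisely on the triples
in $\cC$.
\end{lem}

\noindent{\bf Proof.}
(i) Write $r=r_E$. By Lemma~\ref{bessel}, there is an $a=a_\alpha$
such that $(E_a,E_{x_2},E_{x_3})$ satisfies (\ref{cb4}). It satisfies
(\ref{cb1}) because $(a,y_3,x_3)\in\cC$. It satisfies (\ref{cb5}),
too: $\Prob(E_{x_2}-E_a)>0$ because $(a,x_2,x_1)\in\cC$, and
$\Prob(E_{x_2}-E_{x_3})>0$ by (\ref{S}) because $(x_2,x_3,y_2)\in\cC$.
Since $(a,x_2,x_3)\notin\cC$, it follows that
\[
\min\{r(ax_2),r(x_2x_3)\}\le r(ax_3).
\]
To finish, note that the triples in $\cC$ give
\[
r(x_1y_1)<r(ax_1)<r(ax_2),\quad r(x_2y_2)<r(x_2x_3),\quad
r(ax_3)<r(x_3y_3).
\]

(ii) We first work with a single point $a$ in place of all the
$a_\alpha$. Put $M=s_1+s_2+s_3$ and choose $\eta>0$ with
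$\min\{s_1,s_2\}+3\eta<s_3$ and $s_1+3\eta\ne s_3$. We define a
positive function $\rho$ on the subsets of $Z\cup\{a\}$, beginning
with eleven pairs:
\[
\begin{array}{c|ccc}
(x,y,z)&\rho(xy)&\rho(yz)&\rho(xz)\\ \hline
(x_1,a,y_1)&s_1+\eta&M&s_1\\
(a,x_2,x_1)&s_1+2\eta&M&s_1+\eta\\
(x_2,x_3,y_2)&s_2+2\eta&M&s_2\\
(a,y_3,x_3)&M&s_3&s_3-\eta
\end{array}
\]
For these four triples, put $\rho(xyz)=\rho(xy)\rho(yz)$. On every
other set that does not contain both $a$ and $x_2$, put $\rho=1$.
Finally, put
\begin{equation}\label{screen}
\rho(W\cup\{a\})=\rho(ax_2)\rho(W)\quad
\mbox{whenever $x_2\in W\subseteq Z$};
\end{equation}
this agrees with the values already given to $\{a,x_2\}$ and
$\{a,x_2,x_1\}$.

With $r=\rho$, the four listed triples and their reversals satisfy
(\ref{R}), and no other triple does. Indeed, the eleven pairs are the
only ones with $\rho>1$, and the only further triangle that they form
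is $\{a,x_2,x_3\}$. Its middle point cannot be $x_2$, since
$s_3-\eta>\min\{s_1,s_2\}+2\eta$. With middle point $a$ or $x_3$, the
equation in (\ref{R}) and (\ref{screen}) would give
$\rho(ax_3)=\rho(x_2x_3)$ or $\rho(ax_3)=\rho(ax_2)$, respectively,
contrary to the inequalities in (\ref{R}).

For all small positive $p$, Lemma~\ref{weights} applies with $d=7$ and
$q(W)=p^{|W|}\rho(W)/\sigma(W)$. It yields weights $w$ and events
$F_y$ $(y\in Z\cup\{a\})$ of probability $p$ with
$\sigma\cdot r_F=\rho$. In particular, $r_F(x_iy_i)=1$, and
$\Prob(F_y|F_z)=O(p)$ for $y\ne z$. (Implied constants depend only on
$s_1,s_2,s_3,\eta$.)

Let $T$ be the random set of those $z$ in $Z$ for which $F_z$ occurs,
and let $\varphi$ be the random variable $\Prob(F_a|T)$. By
(\ref{screen}), $\Prob(F_aF_W)=p\rho(ax_2)\Prob(F_W)$ whenever
$x_2\in W\subseteq Z$. By inclusion and exclusion, the same holds with
the event $\{T=W\}$ in place of $F_W$, and so
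\begin{equation}\label{const}
\varphi=p\rho(ax_2)\quad\mbox{on $F_{x_2}$}.
\end{equation}
As $\Ex(\varphi)=p$ and $\rho(ax_2)>1$, the variable $\varphi$ is not
constant, and so $\Ex(\varphi^2)>p^2$. On the other hand, when $T=U$,
\[
\varphi=\frac{w(U\cup\{a\})}{w(U)+w(U\cup\{a\})}
\le\frac{2q(U\cup\{a\})}{q(U)}=O(p).
\]
Moreover, $\Prob(T\ne\emptyset)\le6p$, and so $\varphi\le p/(1-6p)$
when $T=\emptyset$. Hence $\Ex(\varphi^2)\le p^2(1+O(p))$. We fix $p$
so small that $\Prob(F_y|F_z)<1$ whenever $y\ne z$ and
\begin{equation}\label{second}
1<\Ex(\varphi^2)/p^2<\rho(ax_2)<1/p.
\end{equation}

Now enlarge the space by random variables $\xi_\alpha$
$(\alpha<\omega_1)$, uniform on $[0,1]$ and independent of each other
and of the old space. Put $F_{a_\alpha}=\{\xi_\alpha<\varphi\}$ and
$r=\sigma\cdot r_F$. Each $F_{a_\alpha}$ has the same joint
distribution with $T$ as $F_a$ has, which settles all pairs and
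triples that involve at most one $a_\alpha$. For $\alpha\ne\beta$, we
have $r(a_\alpha a_\beta)=\Ex(\varphi^2)/p^2$, and so
$\Prob(F_{a_\alpha}|F_{a_\beta})<1$ by (\ref{second}).

A triple $(a_\alpha,a_\beta,y)$ of distinct points of $Y$ and its
reversal violate (\ref{R}), since $r(a_\alpha y)=r(a_\beta y)$. For a
triple $(a_\alpha,z,a_\beta)$ with $z\in Z$, the equation in (\ref{R})
reads $\Ex(\varphi^2|F_z)=\Ex(\varphi|F_z)^2$, which means that
$\varphi$ is constant on $F_z$. If $z=x_2$, then (\ref{R}) holds by
(\ref{const}) and (\ref{second}). If $z\ne x_2$, then the constant
would equal $\Ex(\varphi|F_z)=p\rho(az)$, and it would also equal
$p\rho(ax_2)$, as $\Prob(F_zF_{x_2})>0$. This is impossible:
$\rho(az)$ is one of $1$, $M$, $s_1+\eta$, $s_3-\eta$, and none of
these is $s_1+2\eta$.

\bigskip

Let $\Sigma$ be a system on $V$ in which each triple has three
distinct entries. We define a relation $\cB(\Sigma)$ on
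$\Sigma\times Y$, writing $y^e$ for the point $(e,y)$. For each
$e=(v_1,v_2,v_3)$ in $\Sigma$, we call $\{e\}\times Y$ {\em column
$e$\/} and we place $x_i^e$ and $y_i^e$ in {\em row $v_i$}. The points
$a_\alpha^e$ lie in no row. Thus a row meets column $e$ either in one
of the pairs $\{x_i^e,y_i^e\}$ or not at all. Points in rows have
{\em types\/}:
\[
\mbox{$1$ for $x_1^e$ and $x_2^e$,}\qquad
\mbox{$2$ for $y_1^e$ and $y_2^e$,}\qquad
\mbox{$3$ for $x_3^e$,}\qquad
\mbox{$4$ for $y_3^e$.}
\]
The relation $\cB(\Sigma)$ consists of a copy of $\cC$ in each column
and of all triples that lie within one row and whose sequence of types
is one of
\begin{equation}\label{types}
(1,2,3),\quad(3,2,1),\quad(3,1,4),\quad(4,1,3).
\end{equation}
If $\Sigma'\subseteq\Sigma$, then the restriction of $\cB(\Sigma)$ to
$\Sigma'\times Y$ is $\cB(\Sigma')$.

\begin{lem}\label{encode}
$\cB(\Sigma)$ is an abstract causal betweenness if and only if
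$\Sigma$ has a solution.
\end{lem}

\noindent{\bf Proof.}
The ``if'' part: Composing a solution with a strictly increasing
function, we get a solution $h$ with values in $(2,3)$. For each
$e=(v_1,v_2,v_3)$ in $\Sigma$, choose a positive integer $n(e)$ such
that the numbers
\[
s_1^e=h(v_1)+\frac1{n(e)},\qquad s_2^e=h(v_2)+\frac1{n(e)},\qquad
s_3^e=h(v_3)-\frac1{n(e)}
\]
satisfy $\min\{s_1^e,s_2^e\}<s_3^e$. Applied to these numbers,
Lemma~\ref{column}(ii) gives a probability space with an event $F_z$
for each point $z$ of column $e$.

Let $\cD$ be the betweenness on $\{1,2,3,4\}\times\{1,2,\ldots\}$ that
consists of all triples whose first coordinates form one of the
sequences (\ref{types}). For each $v$ in $V$, define $\rho_v$ as
\[
\begin{array}{ll}
h(v)+1/n&\mbox{on the pairs $\{(1,m),(2,n)\}$,}\\
h(v)&\mbox{on the pairs $\{(1,m),(3,n)\}$,}\\
h(v)-1/n&\mbox{on the pairs $\{(3,m),(4,n)\}$,}\\
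4&\mbox{on all other pairs.}
\end{array}
\]
Theorem~\ref{thm2} gives a probability space with events
$H^v_{\tau,n}$ that represent $\cD$ with these ratios and satisfy
(\ref{cb5}) for all distinct subscripts. So they satisfy (\ref{R})
precisely on the triples in $\cD$.

Form the product of all these spaces, one for each $e$ and one for
each $v$. If $z$ lies in column $e$ and row $v$ and has type $\tau$,
put $H_z=H^v_{\tau,n(e)}$; if $z$ lies in no row, let $H_z$ be the
whole sample space. We shall show that the events $E_z=F_zH_z$
represent $\cB(\Sigma)$. By independence,
\[
r_E=r_F\cdot r_H\qquad\mbox{and}\qquad
\Prob(E_y|E_z)\le\Prob(F_y|F_z)<1\quad\mbox{whenever $y\ne z$}.
\]
It remains to see that a triple $(x,y,z)$ of distinct points satisfies
(\ref{R}) with $r=r_E$ exactly when it belongs to $\cB(\Sigma)$. There
are three mutually exclusive cases.

{\em The three points lie in one column $e$.} The pairs
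$\{x_i^e,y_i^e\}$ lie in three different rows and
$r_H(x_i^ey_i^e)=s_i^e$. Hence, on this column, $r_H$ is the function
$\sigma$ of Lemma~\ref{column}(ii), and that lemma gives the claim.

{\em The three points lie in one row.} Since $r_F(x_i^ey_i^e)=1$ and
the spaces of different columns are independent, $r_F=1$ and $r_E=r_H$
on this row. If $H_x,H_y,H_z$ have distinct subscripts $(\tau,n)$,
then the claim follows from the definition of $\cD$. Otherwise two of
the points share both their type and their event $H$. Then the triple
is not in $\cB(\Sigma)$, and it violates (\ref{R}): if $H_y=H_x$, then
$r_H(yz)=r_H(xz)$; if $H_y=H_z$, then $r_H(xy)=r_H(xz)$; if $H_x=H_z$,
then $r_H(xz)=1/\Prob(H_x)\ge r_H(xy)$.

{\em The three points lie in no single row or column.} The triple is
not in $\cB(\Sigma)$. At most one of its three pairs lies in a row and
at most one lies in a column, so some pair lies in neither. The two
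events of that pair are independent, and so (\ref{R}) fails.

\medskip

The ``only if'' part: Take a representation $E$ and write $r=r_E$.
Call $\{x_i^e,y_i^e\}$ an {\em upper pair\/} if $i\le2$ and a {\em
lower pair\/} if $i=3$. Let an upper pair $\{x,y\}$ and a lower pair
$\{x',y'\}$ lie in the same row, with $x,y,x',y'$ of types $1,2,3,4$.
Then $(x,y,x')$ and $(x',x,y')$ belong to $\cB(\Sigma)$, and so
\[
r(xy)>r(xx')>r(x'y').
\]
Let $h(v)$ be the supremum of $\arctan r$ over the lower pairs in row
$v$, or $0$ if there are none. For each $e=(v_1,v_2,v_3)$ in $\Sigma$,
these inequalities and Lemma~\ref{column}(i) give
\[
\min\{h(v_1),h(v_2)\}\le\min_{i\le2}\arctan r(x_i^ey_i^e)
<\arctan r(x_3^ey_3^e)\le h(v_3).
\]

\pf{Theorem~\ref{thm4}}
(a) implies (b): Given a set $\Lambda$, put
$I=\{s\subseteq\Lambda:|s|<\kappa\}$ and let $\cF$ be the filter on
$I$ generated by the sets $\{s:W\subseteq s\}$ with $W$ a finite
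subset of $\Lambda$. By Lemma~\ref{ultra}, it suffices to solve
$\Sigma(\cF)$. To make the entries of each triple distinct, we pass to
the system $\Sigma$ on $\mathbb{R}^I\times\{1,2,3\}$ that consists of
all
\[
((f,i),(g,j),(k,l))\quad\mbox{with $(f,g,k)\in\Sigma(\cF)$ and
$\{i,j,l\}=\{1,2,3\}$}.
\]
Each such triple comes with a finite $W$ such that
$\min\{f(s),g(s)\}<k(s)$ whenever $W\subseteq s\in I$. If
$\Sigma'\subseteq\Sigma$ and $|\Sigma'|<\kappa$, then the union $s$ of
the corresponding finite sets belongs to $I$, and $(f,i)\mapsto f(s)$
solves $\Sigma'$.

Any fewer than $\kappa$ points of $\Sigma\times Y$ lie in
$\Sigma'\times Y$ for some such $\Sigma'$. By Lemma~\ref{encode}, the
restriction of $\cB(\Sigma)$ to them is an abstract causal
betweenness. By (a), so is $\cB(\Sigma)$ itself. By Lemma~\ref{encode}
again, $\Sigma$ has a solution $h'$. Put $h(f)=\min_ih'(f,i)$. Given
$(f,g,k)$ in $\Sigma(\cF)$, choose $l$ with $h(k)=h'(k,l)$ and let
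$i,j$ be the other two indices. Then
\[
\min\{h(f),h(g)\}\le\min\{h'(f,i),h'(g,j)\}<h'(k,l)=h(k),
\]
and so $h$ solves $\Sigma(\cF)$.

\medskip

(b) implies (a): Let $\cB$ be a ternary relation on $X$ and put
$I=\{s\subseteq X:|s|<\kappa\}$. For each $s$ in $I$, let events
$E^s_x$ $(x\in s)$ represent the restriction of $\cB$ to $s$, and put
$E^s_x=\emptyset$ for $x\notin s$. Let $\cU$ be an ultrafilter on $I$
provided by (b). Every real function $f$ on $I$ is constant on a
member of $\cU$: for each rational $t$, take whichever of
$\{s:f(s)<t\}$ and its complement lies in $\cU$, and intersect these
sets.

Consequently, for each finite subset $W$ of $X$, the indicators of the
events $E^s_x$ $(x\in W)$ have one and the same joint distribution
$\mu_W$ for all $s$ in some member of $\cU$. As any two members of
$\cU$ meet, the $\mu_W$ are consistent. By Kolmogorov's extension
theorem, they are the marginals of a probability measure on
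$\{0,1\}^X$. Let $E_x$ be the event that coordinate $x$ equals $1$.
For any $x,y,z$, some $s$ containing these points makes
$(E^s_x,E^s_y,E^s_z)$ and $(E_x,E_y,E_z)$ identically distributed.
Hence the events $E_x$ represent $\cB$.

\pf{Corollary~\ref{cor2}}
Let $\cN$ be a set of forbidden restrictions. No member of $\cN$ is an
abstract causal betweenness, since it is its own restriction.
Therefore every uncountable $\kappa$ that exceeds the sizes of the
ground sets of all members of $\cN$ satisfies (a) of
Theorem~\ref{thm4}. Conversely, if $\kappa$ satisfies (a), then we may
take for $\cN$ the set of all ternary relations on cardinals below
$\kappa$ that are not abstract causal betweennesses.

\section*{References}

\noindent
Bagaria, J. \& Magidor, M. (2014a). Group radicals and strongly
compact cardinals. {\em Transactions of the American Mathematical
Society, 366,\/} 1857 -- 1877.

\medskip\noindent
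Bagaria, J. \& Magidor, M. (2014b). On $\omega_1$-strongly compact
cardinals. {\em Journal of Symbolic Logic, 79,\/} 266 -- 278.

\medskip\noindent
Chv\'atal, V., Mat\'u\v{s}, F., \& Zw\'ol\v{s}, Y. (2016). Patterns of
conjunctive forks. arXiv:1608.03949.

\medskip\noindent
Chv\'atal, V. \& Wu, B. (2012). On Reichenbach's causal betweenness.
{\em Erkenntnis, 76,\/} 41 -- 48. arXiv:0902.1763.

\medskip\noindent
Reichenbach, H. (1956). {\em The Direction of Time.\/} (Berkeley and
Los Angeles: University of California Press.)

\medskip\noindent
Scott, D. (1961). Measurable cardinals and constructible sets.
{\em Bulletin de l'Acad\'emie Polonaise des Sciences, 9,\/} 521 -- 524.

\medskip\noindent
Usuba, T. (2020). A note on $\delta$-strongly compact cardinals.
arXiv:2001.02124.

\end{document}
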